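# Time-inhomogeneous diffusion and a single matrix identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion condensation coarse-grains a dataset by repeated averaging, with a diffusion operator that is rebuilt after every step. The main spectral theorem of Huguet et al. bounds the nonconstant part of a diffused function by the second eigenvalues of these operators and the changes in their degrees. Its proof is an induction resting on three lemmas. We replace this argument with an exact factorization into symmetric and diagonal matrices. Taking norms once gives a stronger inequality, which is attained in an example. The factorization shows that the second eigenvalue must be taken in absolute value. This changes nothing for positive semidefinite kernels, while a six-point example shows that the signed version fails for the box kernel. We also recover the convergence of the process to a point, and show that it needs no assumption on the variation of the degrees.

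## 1. Introduction

A standard way to study a point cloud is to join its points by weighted edges and run a random walk on the resulting graph. When the graph is fixed, as in diffusion maps [5], one eigendecomposition describes all powers of the walk. Diffusion condensation [2] instead moves the points after each step and builds a new graph on them. The operators then have different eigenvectors and different stationary distributions, and the spectrum of their product is no longer determined by their individual spectra.

This paper concerns the spectral bound that Huguet et al. [8, Theorem 4.4] proved for such products. Most of their proof estimates how the weighted mean of a function drifts as the stationary distribution changes. We show that the drift never has to be estimated. Once its stationary projection is subtracted, each operator annihilates constant vectors, so the drift cancels exactly. What remains is the norm of a product of symmetric and diagonal matrices.

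Section 2 fixes notation, states the bound, and reviews earlier arguments. Section 3 records the geometric facts used for convergence. Section 4 proves the main result, Theorem 4.1, directly from the definitions in Section 2.1.

## 2. Diffusion condensation

### 2.1. Notation and setup

Let $N\ge2$, and let $K_0,K_1,\dots$ be symmetric $N\times N$ matrices with nonnegative entries and positive row sums. With $\mathbf 1$ the vector of ones, set
$$
d_t=K_t\mathbf 1,\qquad D_t=\operatorname{diag}(d_t),\qquad P_t=D_t^{-1}K_t,\qquad \pi_t=d_t/\|d_t\|_1 .
$$
Then $P_t\mathbf 1=\mathbf 1$ and, by symmetry of $K_t$, we have $\pi_t^{\top}P_t=\pi_t^{\top}$. Quotients and square roots of vectors are entrywise, and $J$ denotes a square matrix of ones.

A dataset is a matrix $X$ whose $N$ rows are points of $\mathbb R^m$. Its convex hull and diameter are $\operatorname{conv}(X)$ and $\operatorname{diam}(X)$. The condensation process is
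$$
X_{t+1}=P_tX_t=P^{(t)}X_0,\qquad P^{(t)}=P_t\cdots P_0 .
$$
In applications $K_t$ is a kernel evaluated on $X_t$, but we allow any sequence. As in the convergence analysis of [8], the number of points stays fixed.

The matrix $P_t$ is stochastic and similar to the symmetric matrix $D_t^{-1/2}K_tD_t^{-1/2}$. We write its eigenvalues as $1=\lambda_{t,1}\ge\lambda_{t,2}\ge\dots\ge\lambda_{t,N}\ge-1$, and put
$$
\sigma_t=\max_{k\ge2}|\lambda_{t,k}|\le 1 .
$$
The *nonconstant term* of $f\in\mathbb R^N$ at time $t$ is $H_tf$, where $H_t=I-\mathbf 1\pi_t^{\top}$.

### 2.2. Related work on products of diffusion operators

Theorem 4.4 of [8] is the inequality
$$
\|H_tP^{(t)}f\|_2\le\|d_0\|_\infty^{1/2}\Bigg[\prod_{i=0}^{t-1}\lambda_{i,2}\Bigg]\Bigg[\prod_{i=0}^{t-1}\big(1+N^{1/2}\|d_i-d_{i+1}\|_2\big)^2\Bigg]\|f\|_2 .
\tag{2.1}
$$
Two conditions are used in its proof without appearing in its statement.

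- **(A)** All degrees are at least $1$. This is derived from $K_i(j,j)=1$ in the proof of [8, Lemma 4.2].
- **(B)** $\sigma_i=\lambda_{i,2}$ for all $i$. This enters the proof of [8, Lemma 4.1].

Condition (B) holds whenever the $K_i$ are positive semidefinite, as they are for the Gaussian and Laplace kernels. The proof in [8] is an induction that combines a one-step contraction, a change of weighted norm, and an eigenvector expansion bounding the drift of the mean.

The closest earlier argument, and the shortest we know, is due to Charron-Bost [3, Theorem 15]. She bounds the asymptotic rate of an averaging algorithm by its second singular values times square roots of ratios of consecutive stationary distributions. Her proof equips $\mathbb R^N/\mathbb R\mathbf 1$ with a different quotient norm at each time. It identifies each quotient norm with the norm of an orthogonal projection, computes the norm of the induced operator, and passes a comparison of weighted norms to the quotient. Although stated for a different problem, that argument can be adapted to give inequality (4.1) below.

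Related bounds for time-inhomogeneous Markov chains appear in Saloff-Coste and Zúñiga [11, Theorem 4.3] and Moumeni [10, Theorem 1.8]. Hallak and Dalal [7, Proposition 8] study the second eigenvalue of a product of reversible matrices with different stationary distributions.

Our tools are classical. Comparing a stochastic matrix with a matrix of identical rows, and applying matrix norms to products, go back to early work on weak ergodicity [6, 9, 12]. Symmetrization by $D^{1/2}$ is standard for diffusion maps [5].

### 2.3. Theoretical contributions

Our main contribution is a proof of (2.1) from one identity, (4.2), and one use of $\|AB\|_2\le\|A\|_2\|B\|_2$. It needs none of the three lemmas of [8]. Compared with the already short argument of [3], it removes the quotient space, the minimization over constants, and the time-dependent norms. The saving comes from the fact that the rows of $P_i-\mathbf 1\pi_i^{\top}$ sum to zero.

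The resulting inequality assumes neither (A) nor (B), and under both it implies (2.1) as printed. Neither condition can be dropped from (2.1) itself, as Section 4.1 and Remark 4.2 show. For completeness we also derive the convergence theorems in Sections 3 and 4 of [8]. We do not treat its topological results.

## 3. Geometric convergence of the condensation process

To pass from a bound on functions to convergence of points, we need the convex hulls to be nested. Doeblin's classical decomposition (see [12]) gives this together with a rate. Estimates of this type for blurring mean shift are due to Cheng [4].

**Lemma 3.1.** *Let $A$ be row stochastic with all entries at least $\theta/N$, where $0\le\theta\le1$. Let $\bar x$ be the mean of the points of $X$. Then*
$$
\operatorname{conv}(AX)\subseteq\theta\bar x+(1-\theta)\operatorname{conv}(X)\subseteq\operatorname{conv}(X).
$$
*In particular, $\operatorname{diam}(AX)\le(1-\theta)\operatorname{diam}(X)$.*

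*Proof.* Write $A=\frac{\theta}{N}J+(1-\theta)M$ with $M$ row stochastic. Every row of $AX$ then lies in the middle set. That set is convex, lies in $\operatorname{conv}(X)$, and has diameter $(1-\theta)\operatorname{diam}(X)$. ∎

**Corollary 3.2** (cf. [8, Theorems 3.2 and 3.5]).

1. *The sets $\operatorname{conv}(X_t)$ are nested, with nonempty convex intersection, and their diameters decrease to a limit. If the limit is zero, all points converge to one point.*
2. *If $K_t$ has positive entries and $\operatorname{diam}(X_t)>0$, then $\operatorname{diam}(X_{t+1})<\operatorname{diam}(X_t)$. In particular, $P_tX_t\ne X_t$.*
3. *Suppose that $\delta\le K_t(j,k)\le1$ for all $t,j,k$, where $0<\delta<1$, and let $0<\zeta<\operatorname{diam}(X_0)$. Then $\operatorname{diam}(X_t)<\zeta$ for all $t\ge\log(\zeta/\operatorname{diam}(X_0))/\log(1-\delta)$.*

*Proof.* For (1), use Lemma 3.1 with $\theta=0$ and the compactness of the hulls. For (2), take $\theta=N\min_{j,k}P_t(j,k)>0$. For (3), we have $P_t(j,k)\ge\delta/(N-1+\delta)>\delta/N$, so $\operatorname{diam}(X_t)<(1-\delta)^t\operatorname{diam}(X_0)$ for $t\ge1$. ∎

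## 4. Spectral convergence of the condensation process

We begin with an example that identifies which eigenvalue governs the decay. The general theorem follows in Section 4.2.

### 4.1. A condensation process on six points

Take two equilateral triangles, inscribed in the unit circles of two orthogonal planes through the origin of $\mathbb R^4$. Vertices of the same triangle are at distance $\sqrt3$, and vertices of different triangles are at distance $\sqrt2$. The box kernel of bandwidth $\epsilon$ equals $1$ at distances up to $\epsilon$ and $0$ beyond. For $\epsilon_0=3/2$ it gives, in $3\times3$ blocks,
$$
K_0=\begin{pmatrix}I&J\\J&I\end{pmatrix},\qquad P_0=\tfrac14K_0 .
$$
The vertices of each triangle sum to zero, so $X_1=X_0/4$. The schedule $\epsilon_t=\frac32\,4^{-t}$ therefore gives $P_t=P_0$ for all $t$.

The eigenvalues of $P_0$ are $1$, then $1/4$ with multiplicity four, and $-1/2$. The last has eigenvector $f=(1,1,1,-1,-1,-1)^{\top}$, so
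$$
\|H_tP^{(t)}f\|_2=2^{-t-1}\|f\|_2 .
$$
With $\lambda_{i,2}=1/4$, the right side of (2.1) is $2\cdot4^{-t}\|f\|_2$, which is smaller for every $t\ge3$. Thus (2.1) can fail without (B), even for an actual condensation process satisfying (A). The decay rate here is $\sigma_i=1/2$.

### 4.2. An arbitrary condensation process

**Theorem 4.1.** *For every $t\ge0$ and $f\in\mathbb R^N$,*
$$
\|H_tP^{(t)}f\|_2\le\|1/d_t\|_\infty^{1/2}\,\|d_0\|_\infty^{1/2}\Bigg[\prod_{i=0}^{t}\sigma_i\Bigg]\Bigg[\prod_{i=0}^{t-1}\|d_{i+1}/d_i\|_\infty^{1/2}\Bigg]\|f\|_2 .
\tag{4.1}
$$
*In particular, under (A), inequality (2.1) holds with $\sigma_i$ in place of $\lambda_{i,2}$. Under (A) and (B), it holds as printed.*

*Proof.* Put $Q_i=P_i-\mathbf 1\pi_i^{\top}$ and
$$
S_i=D_i^{1/2}Q_iD_i^{-1/2}=D_i^{-1/2}K_iD_i^{-1/2}-\sqrt{\pi_i}\,\sqrt{\pi_i}^{\top}.
$$
The first term on the right is symmetric, has the eigenvalues of $P_i$, and fixes the unit vector $\sqrt{\pi_i}$. So $S_i$ is symmetric with eigenvalues $0,\lambda_{i,2},\dots,\lambda_{i,N}$, and $\|S_i\|_2=\sigma_i$.

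We have $H_tP_t=Q_t$ because $\pi_t^{\top}P_t=\pi_t^{\top}$, and $Q_iP_{i-1}=Q_iQ_{i-1}$ because $Q_i\mathbf 1=0$. Replacing each $P$ by $Q$, from left to right, gives
$$
H_tP^{(t)}=Q_t\cdots Q_0=D_t^{-1/2}\,S_t\,(D_tD_{t-1}^{-1})^{1/2}\,S_{t-1}\cdots(D_1D_0^{-1})^{1/2}\,S_0\,D_0^{1/2}.
\tag{4.2}
$$
The norm of a positive diagonal matrix is its largest entry, so taking norms gives (4.1).

Under (A) we have $\|1/d_t\|_\infty\le1$ and $\|d_{i+1}/d_i\|_\infty\le1+\|d_i-d_{i+1}\|_2$. Together with $\sigma_t\le1$, these give the remaining claims. ∎

*Remark 4.2.* Multiplying all the $K_i$ by $c>0$ changes neither side of (4.1), whereas the right side of (2.1) tends to zero with $c$. So (2.1) needs a normalization such as (A). Inequality (4.1) also covers density-normalized kernels, whose degrees can be less than $1$.

*Remark 4.3.* Under (A), a change of degrees costs at most $(1+\|d_i-d_{i+1}\|_2)^{1/2}$. Compared with (2.1), the factor $N^{1/2}$ disappears and the exponent drops from $2$ to $1/2$. Appendix A gives a sequence with changing degrees for which (4.1) is an equality at every $t$.

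*Remark 4.4.* For diffusion time $\tau$, that is, $X_{t+1}=P_t^{\tau}X_t$, apply the theorem to the sequence in which each kernel matrix is repeated $\tau$ times. This replaces $\sigma_i$ by $\sigma_i^{\tau}$ and leaves the degree factors unchanged.

We now recover [8, Corollary 4.6]. It holds with the signed eigenvalue, without condition (B).

**Corollary 4.5.** *Suppose that each $K_t$ has entries in $[0,1]$ and unit diagonal, and that $\lambda_{t,2}\le1-\delta$ for a fixed $\delta\in(0,1)$. Suppose also that $V=\sum_{i\ge0}\|d_i-d_{i+1}\|_2<\infty$. Then, with $\rho=\max\{1-\delta,\,1-2/N\}<1$,*
$$
\|H_tP^{(t)}f\|_2\le N^{1/2}e^{V/2}\rho^{\,t+1}\|f\|_2 ,
$$
*and the process converges to a single point.*

*Proof.* All degrees lie in $[1,N]$. Hence $P_t-I/N$ is nonnegative with row sums $1-1/N$, which gives $\lambda_{t,N}\ge-1+2/N$ and so $\sigma_t\le\rho$. The bound follows from (4.1) and $\|d_{i+1}/d_i\|_\infty\le\exp\|d_i-d_{i+1}\|_2$.

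Now let $f$ range over the columns of $X_0$. Since $H_t$ preserves differences between entries, $\operatorname{diam}(X_t)\to0$, and Corollary 3.2(1) applies. ∎

In its applications to specific kernels, [8] obtains $V<\infty$ by assuming that the degrees are eventually monotone, as its experiments suggest. If a much slower rate is acceptable, no such assumption is needed.

**Proposition 4.6.** *Under the hypotheses of Corollary 4.5, but without $V<\infty$,*
$$
\operatorname{diam}(X_{t+N-1})\le\Big(1-N(\delta/N^2)^{N-1}\Big)\operatorname{diam}(X_t)
$$
*for all $t$. Hence the process converges to a single point.*

The proof, in Appendix B, is the familiar spreading argument for lazy irreducible chains (cf. [11, Proposition 2.13]), with the spectral gap replacing a lower bound on the nonzero entries. Qualitative consensus theorems for more general balanced chains are given in [1, 13].

## 5. Discussion

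Identity (4.2) separates the two effects in a time-inhomogeneous diffusion. The symmetric factors carry the spectrum of each step, and the diagonal factors carry the changes of degree. The motion of the mean, which accounts for most of the work in [8], does not appear.

The only loss in (4.1) comes from taking norms factor by factor, and for general symmetric kernel matrices Appendix A shows that this loss can be zero. In diffusion condensation, however, consecutive kernels are computed from related datasets. Estimating blocks of consecutive factors in (4.2) may therefore give better rates for particular kernels.

## Appendix A. Equality in Theorem 4.1

Let $N=4$ and, in $2\times2$ blocks, set
$$
K_i=\begin{pmatrix}J&I\\I&0\end{pmatrix}\ \text{ for even } i,\qquad
K_i=\begin{pmatrix}0&I\\I&J\end{pmatrix}\ \text{ for odd } i .
$$
The degrees alternate between $(3,3,1,1)$ and $(1,1,3,3)$, so $\|d_{i+1}/d_i\|_\infty=3$. For $u=(1,-1,0,0)^{\top}$ and $v=(0,0,1,-1)^{\top}$,
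$$
P_0u=v,\qquad P_0v=u/3,\qquad P_1v=u,\qquad P_1u=v/3 .
$$
Each $P_i$ therefore has eigenvalues $\pm3^{-1/2}$ on the span of $u$ and $v$. On vectors that are constant on each block, its eigenvalues are $1$ and $-1/3$. Hence $\sigma_i=\lambda_{i,2}=3^{-1/2}$, and both (A) and (B) hold.

For $f=u$, the vector $H_tP^{(t)}f$ alternates between $v$ and $u$, so the left side of (4.1) is $\|u\|_2$. The right side is $3^{1/2}\cdot3^{-(t+1)/2}\cdot3^{t/2}\|u\|_2=\|u\|_2$.

The same example shows that the unit diagonal cannot simply be omitted from Proposition 4.6.

## Appendix B. Proof of Proposition 4.6

Put $\eta=\delta/N^2$. Fix one step and omit its time index. Split $\{1,\dots,N\}$ into two nonempty sets $U$ and $W$, and write $P(j,U)=\sum_{k\in U}P(j,k)$.

The operator $P$ is self-adjoint for $\langle f,g\rangle_\pi=\sum_j\pi(j)f(j)g(j)$, and $I-P$ has eigenvalues at least $\delta$ on the orthogonal complement of the constants. For the indicator $h$ of $W$, this gives
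$$
\sum_{j\in W}\pi(j)P(j,U)=\langle h,(I-P)h\rangle_\pi\ge\delta\,\langle Hh,Hh\rangle_\pi=\delta\,\pi(U)\pi(W).
$$
The degrees lie in $[1,N]$, so $\pi(U)\ge1/N^2$. Some $j\in W$ therefore has $P(j,U)\ge\delta\pi(U)\ge\eta$. Every $j\in U$ also has $P(j,U)\ge P(j,j)\ge1/N\ge\eta$.

Consequently, if a nonnegative vector $g$ is at least $a$ on a set of $r$ indices, with $1\le r<N$, then $Pg$ is at least $\eta a$ on a set of $r+1$ indices. Start from any standard basis vector and apply this to $N-1$ consecutive steps. It follows that every entry of $P_{t+N-2}\cdots P_t$ is at least $\eta^{N-1}$.

Lemma 3.1 with $\theta=N\eta^{N-1}$ gives the stated contraction, and Corollary 3.2(1) gives convergence to a point. ∎
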